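# Fast distributed computation of least-squares error covariances: a dichotomy for subgraph-closed families of networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the error covariances of the weighted least-squares estimate in a network of $I$ sub-systems, where neighbors exchange a bounded number of bits per round. Message passing finds these covariances on acyclic networks. Monte Carlo simulation finds them on any network, with relative error $\varepsilon$, at a cost of about $\varepsilon^{-2}$ linear solves. We determine when one can do better. Let $\kappa$ be a known bound on the condition number, and consider a family of communication graphs that is closed under taking subgraphs. If the family has strongly sublinear separators, we give a deterministic algorithm whose number of rounds is polynomial in $\kappa$, $\log I$, $\log(1/\varepsilon)$ and the local dimensions. Otherwise, in the worst case over the family, no deterministic algorithm polynomial in $\kappa$ and $\log I$ finds the covariances within any constant factor, and no randomized algorithm with that dependence improves the Monte Carlo exponent 2. On some networks of degree three, a deterministic constant-factor approximation needs $\exp(\kappa^c)$ rounds, for a constant $c>0$.

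**Keywords:** Distributed estimation; Weighted least squares; Error covariance; Graph separators; Communication complexity

## 1. Introduction

In a large-scale estimation problem, each node of a network estimates its own parameters, using its measurements and messages from its neighbors. A node also needs the covariance of its estimation error, in order to form confidence regions, detect bad data or fuse the estimate with later measurements.

Marelli and Fu (2015) gave two distributed methods for the weighted least-squares (WLS) version of this problem. The first is a preconditioned Richardson iteration. It converges geometrically on every network, but returns only the estimates. The second terminates in finite time and also produces the covariances, but requires an acyclic network. This raises the question of which networks with loops allow the complete WLS solution, covariances included, to be computed with fast convergence.

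Existing methods for the covariances fall into four groups. The first applies the acyclic recursion, which is a form of Gaussian belief propagation, despite the loops. The resulting covariances are in general incorrect (Malioutov, Johnson, & Willsky, 2006; Weiss & Freeman, 2001). Under a weak coupling condition, their error decays with the distance to the nearest loop (Sui, Marelli, Fu, & Lu, 2018). The second group is exact and works with feedback sets or separators (Lipton, Rose, & Tarjan, 1979; Liu, Chandrasekaran, Anandkumar, & Willsky, 2012). These sets grow polynomially with the network size $I$, even on a planar grid. The third group exploits the spatial decay of correlations (Demko, Moss, & Smith, 1984; Malioutov, Johnson, Choi, & Willsky, 2008). It is efficient on lattices, but its cost depends on the number of nodes within the correlation range, which can be of order $I$ even in a planar network. The fourth group uses random sampling (Bekas, Kokiopoulou, & Saad, 2007; Papandreou & Yuille, 2010). It applies to every network, but needs about $\varepsilon^{-2}$ linear solves for a relative error $\varepsilon$.

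In this paper we answer the question for every family of networks that is closed under removal of nodes and links, assuming messages of bounded length and a known bound $\kappa$ on the condition number. The deciding property is the existence of *strongly sublinear separators*. Forests and planar graphs have this property. So do graphs excluding a fixed minor (Alon, Seymour, & Thomas, 1990) and subgraphs of $k$-nearest-neighbor graphs, for fixed $k$ and dimension (Miller, Teng, Thurston, & Vavasis, 1997).

For such families, we give a deterministic method whose running time is polynomial in $\kappa$, $\log I$, $\log(1/\varepsilon)$ and the local dimensions. It needs no bound on degrees or neighborhood sizes, no diagonal dominance and no knowledge of the particular graph. It removes a few hub nodes, accounts exactly for their effect, and splits what remains into distant clusters. The clustering is that of Rozhoň and Ghaffari (2020). The bound on the number of hubs builds a clique minor from random paths in shallow trees, an idea used by Bonnet, Korhonen, Le, Li, and Masařík (2026) for centralized separator algorithms. Chang and Su (2022) obtained bounded-message algorithms for combinatorial problems on minor-free networks, at a cost polynomial in $1/\varepsilon$.

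For every other subgraph-closed family, we prove that algorithms polynomial in $\kappa$ and $\log I$ fail in two ways. Deterministic ones cannot guarantee any constant factor, and randomized ones cannot improve the exponent of Monte Carlo simulation. There is therefore no intermediate case. The proof counts bits across a cut, as in Das Sarma et al. (2012). Its main difficulty is to place a dense matrix inside a well-conditioned sparse network. For this we adapt the feedback construction from the recent solution of the unitary synthesis problem of Aaronson and Kuperberg (2007); see OpenAI (2026) and He, Ou, and Zhao (2026, Appendix B.2).

Section 2 states the problem and the main theorem. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 the conclusions. Proofs are collected in the Appendix.

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms, $X^*$ for the conjugate transpose, and $\mathbf I$ for the identity. A contraction is a matrix of norm at most one. The base of $\log$ is two. The subgraph of $G$ induced by a set $\mathcal P$ is $G[\mathcal P]$. The letter $C$ denotes a constant whose value may change between occurrences.

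## 2. Problem description

Let $G$ be an undirected graph on the nodes $\mathcal V=\{1,\dots,I\}$, with $I\ge2$. Node $i$ has parameters $x_i\in\mathbb C^{d_i}$ and measures
$$y_i=\sum_{j=1}^I A_{i,j}x_j+v_i\in\mathbb C^{p_i},$$
where $A_{i,j}=0$ unless $j=i$ or $j$ is adjacent to $i$. The noises $v_i\sim\mathcal N(0,R_i)$ are independent, with $R_i>0$. Let $A=[A_{i,j}]$, $R=\operatorname{diag}\{R_i\}$ and $\Psi=A^*R^{-1}A$. The WLS estimate is $\hat x=\Psi^{-1}A^*R^{-1}y$. The task of Node $i$ is to compute its error covariance
$$\Sigma_i=[\Psi^{-1}]_{i,i}.$$

**Assumption 2.** We have $\kappa^{-1}\mathbf I\le\Psi\le\mathbf I$, with $\kappa\ge2$, and $d_i,p_i\le d$ for all $i$.

A scaling factor and a block diagonal preconditioner can be absorbed into the coordinates $x_i$. Hence $\kappa$ may refer to the preconditioned problem. We call the model *scalar* if $d=1$.

**Assumption 3.** Node $i$ knows its index, its links, $R_i$, the matrices $A_{i,j}$ for all $j$, the numbers $I,d,\kappa$, and the required accuracy $\varepsilon\in(0,1/2]$. In each synchronous round it may send one bit over each of its links. Local computation is free.

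Messages of $B$ bits reduce the number of rounds by a factor of at most $B$.

**Definition 4.** An algorithm with outputs $\hat\Sigma_i$ has *accuracy* $\varepsilon$ if, for every admissible $(A,R)$ and every $i$,
$$\mathbb E\,\|\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}-\mathbf I\|^2\le\varepsilon^2 .$$
The expectation is over the random choices of the algorithm, if there are any. For scalar models, a deterministic algorithm is *correct within a factor* $F$ if always $\Sigma_i/F\le\hat\Sigma_i\le F\Sigma_i$.

**Remark 5.** The following standard benchmark is not used in our proofs. For scalar models, the nodes can run Richardson's iteration on $O(\varepsilon^{-2})$ artificial noise vectors and average the squared moduli of the results. Each run needs $O(\kappa\log(I\kappa/\varepsilon))$ iterations on numbers of $O(\log(I\kappa/\varepsilon))$ bits. This gives accuracy $\varepsilon$ on every graph in $O(\kappa\varepsilon^{-2}\log^2(I\kappa/\varepsilon))$ rounds.

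**Definition 6.** A subgraph-closed family $\mathcal G$ has *strongly sublinear separators* if there are $C,\delta>0$ such that every $n$-node graph in $\mathcal G$ has a set of at most $Cn^{1-\delta}$ nodes whose removal leaves components of at most $2n/3$ nodes.

Our main result is the following.

**Theorem 7.** *Let $\mathcal G$ be a subgraph-closed family of graphs, and consider the networks $G\in\mathcal G$ under Assumptions 2 and 3. The following statements are equivalent, with constants depending only on $\mathcal G$.*

*(a) $\mathcal G$ has strongly sublinear separators.*

*(b) A deterministic algorithm attains accuracy $\varepsilon$ in $C\,(d\kappa\log I\,\log(1/\varepsilon))^C$ rounds.*

*(c) For scalar models and some constant $F$, a deterministic algorithm is correct within a factor $F$ after $C(\kappa\log I)^C$ rounds.*

*(d) For scalar models and some $a<2$, a randomized algorithm attains accuracy $\varepsilon$ in $C(\kappa\log I)^C\varepsilon^{-a}$ rounds.*

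*The equivalence holds whether or not the nodes know $G$ in advance or share random bits.*

## 3. Fast method for the error covariances

The cost of the method depends on the following graph parameter.

**Definition 8.** Let $\omega_r(G)$ be the largest number of disjoint node sets in $G$ such that each induces a connected subgraph of radius at most $r$, and every two are joined by a link.

We use one known fact about this parameter. A subgraph-closed family $\mathcal G$ has strongly sublinear separators if and only if, for some $C$,
$$\omega_r(G)\le(r+1)^C\qquad\text{for all }G\in\mathcal G,\ r\ge1. \tag{1}$$
This combines results of Plotkin, Rao, and Smith (1994) and Dvořák and Norin (2016); see Dvořák (2018, Section 1).

**Theorem 9.** *Under Assumptions 2 and 3, there is a radius $r=O(\sqrt\kappa\log(1/\varepsilon)\log^4I)$ with the following property. On any graph $G$, if the nodes know an integer $h>\omega_r(G)$, then a deterministic algorithm attains accuracy $\varepsilon$ in*
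$$C\,h^8\,(d\kappa\log I\,\log(1/\varepsilon))^C$$
*rounds, where $C$ is an absolute constant.*

### 3.1. Reduction to closed walks

Node $i$ rounds the entries of $R_i^{-1/2}A_{i,j}$ to $\beta$ binary places and sends the result $\tilde A_{i,j}$ to Node $j$. Define the Hermitian block matrix $K$ by
$$K_{i,j}=\begin{bmatrix}0&\tilde A_{i,j}\\ \tilde A_{j,i}^*&0\end{bmatrix}.$$
Unlike $\Psi$, this matrix couples only adjacent nodes. For $\mathcal P\subseteq\mathcal V$, let $K_{\mathcal P}$ be the corresponding principal submatrix. For an integer $\rho\ge1$, put
$$\xi_i(\mathcal P)=\big([K_{\mathcal P}^m]_{i,i}\big)_{m=0}^{2\rho},$$
with $\xi_i(\mathcal P)=0$ if $i\notin\mathcal P$.

**Lemma 10.** *For some $\beta=O(\log(dI\kappa/\varepsilon))$ and $\rho=O(\sqrt\kappa\log(1/\varepsilon))$, Node $i$ can compute $\Sigma_i$ with accuracy $\varepsilon$ from $\xi_i(\mathcal V)$.*

Each entry of $\xi_i(\mathcal Q)$ is a sum over closed walks at $i$ with at most $2\rho$ steps, where a step may stay at a node. These walks remain within distance $\rho$ of $i$. Hence, if $\mathcal P\subseteq\mathcal Q$ contains the ball of radius $\rho$ around $i$ in $G[\mathcal Q]$, then
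$$\xi_i(\mathcal P)=\xi_i(\mathcal Q). \tag{2}$$
Thus distant nodes can be dropped at no cost. The next lemma allows nearby nodes to be dropped one at a time.

**Lemma 11.** *Given $v\in\mathcal Q$, all nodes $i\in\mathcal Q$ can compute $\xi_i(\mathcal Q)-\xi_i(\mathcal Q\setminus\{v\})$ exactly in $O(d^2\rho^2\beta)$ rounds, using only links of $G[\mathcal Q]$.*

### 3.2. Distributed elimination of hubs

Define
$$b=\lceil\log I\rceil,\quad \Lambda=\lfloor\log_{4/3}I\rfloor+1,\quad \theta=\frac1{2(\Lambda+1)},\quad J=\lceil 2b\theta^{-1}\ln I\rceil+1,\quad D=2\rho bJ .$$
The following lemma is a form of the clustering of Rozhoň and Ghaffari (2020).

**Lemma 12.** *Let $\mathcal W\subseteq\mathcal Q$. In $D^{O(1)}$ rounds on $G[\mathcal Q]$, all but at most $\theta|\mathcal W|$ nodes of $\mathcal W$ can be deterministically grouped into clusters whose mutual distances in $G[\mathcal Q]$ exceed $2\rho$. Each cluster is contained in a rooted tree of $G[\mathcal Q]$ of depth at most $D$, and each node belongs to at most $D$ of these trees.*

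A cluster $\mathcal W'$ found in $G[\mathcal Q]$ defines a *piece* $(\mathcal P',\mathcal W')$, where $\mathcal P'$ consists of the nodes within distance $\rho$ of $\mathcal W'$ in $G[\mathcal Q]$. We call the nodes of $\mathcal W'$ the *targets* of the piece. Pieces defined by different clusters are disjoint. Let
$$s=2h^2,\qquad q=8h^2s^2(D+1).$$

---

**Algorithm 1 - distributed computation of $\xi_i(\mathcal V)$.** Perform the following pass $b+1$ times.

**Initialization:** Apply Lemma 12 in $G$ to the unfinished nodes, and form the resulting pieces. Each target sets its accumulator to zero.

**Main loop:** At each of $\Lambda$ levels, process all current pieces in parallel. For a piece $(\mathcal P,\mathcal W)$, set $n=|\mathcal W|$ and $\mathcal Q=\mathcal P$, and repeat:

1. Apply Lemma 12 to $\mathcal W\cap\mathcal Q$ in $G[\mathcal Q]$.
2. If no cluster has more than $3n/4$ nodes, pass the resulting pieces to the next level and stop. Targets in $\mathcal Q$ left out of this last clustering wait for the next pass.
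3. Otherwise, consider the tree of the large cluster. Call one of its nodes a *hub* if at least $n/q$ members of the cluster are among its descendants, itself included.
4. Remove the hubs from $\mathcal Q$ one at a time. At each removal, every target in $\mathcal Q$ adds the difference given by Lemma 11 to its accumulator. A target that is removed outputs its accumulator and is finished.

---

The key fact is that Step 2 succeeds after a number of repetitions that depends only on $h$.

**Lemma 13.** *If $h>\omega_{3D}(G)$, then every piece stops at Step 2 within $s$ repetitions.*

## 4. Lower bounds for the remaining networks

We construct networks in which $N$ variances depend on the comparison of two dense $N\times N$ matrices, held on opposite sides of a cut with $2N$ links. A direct realization of these matrices by trees of adders has a condition number polynomial in $N$, which is too large for Theorem 7. Section 4.1 removes this obstacle.

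### 4.1. Stable sparse factorizations

**Definition 14.** For $g\ge1$, an *$(L,g,w)$-factorization* of $X$ is an identity $X=M_L\cdots M_1$ with the following properties. Each factor has at most $w$ rows and columns, and at most two nonzero entries in each row and column. Each product $M_l\cdots M_k$, $k\le l$, has norm at most $g^2$, and norm at most $g$ if $k=1$ or $l=L$.

**Lemma 15.** *Every $N\times N$ contraction, $N\ge2$, has:*

*(i) a $(CN^c,CN^c,N^C)$-factorization, for any $c>0$, with $C$ depending only on $c$;*

*(ii) a $(C\log^3N,\ C\log^2N,\ 2^{C\log^3N})$-factorization, with $C$ absolute.*

The dimension reduction by feedback in the proof comes from the work on unitary synthesis cited in Section 1. We need an exact version with factors of polynomial size, so we give the argument in full.

### 4.2. Hard networks

An *$\ell$-subdivision* of a graph is obtained by replacing its links with internally disjoint paths of length at most $\ell$.

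**Lemma 16.** *Suppose that every $N\times N$ contraction has an $(L,g,w)$-factorization. There is a graph $H$, with maximum degree three and $O(Lw^2)$ nodes, having the following property.*

*Let $G$ be an $\ell$-subdivision of $H$, let $\lambda\ge1$, and let*
$$\kappa=C\lambda\,(gL\ell\log w)^{36}, \tag{3}$$
*with $C$ absolute. There are a set $\mathcal V_Y$ joined to the rest of $G$ by $2N$ links, nodes $c_1,\dots,c_N\notin\mathcal V_Y$, and $\sigma>0$, such that any two $N\times N$ contractions $X,Y$ define a scalar model on $G$ satisfying Assumption 2 and*
$$\Sigma_{c_j}=\sigma^2\big(3+\lambda\,\|\operatorname{row}_j(X-Y)\|^2\big). \tag{4}$$
*The data of the nodes in $\mathcal V_Y$ depend only on $Y$, and the data of the other nodes only on $X$.*

**Theorem 17.** *Consider $G$ and $\kappa$ as in Lemma 16, with $N$ larger than an absolute constant. Under Assumption 3, even if the nodes know $G$ and share random bits, at least $N/250$ rounds are needed by:*

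*(i) any deterministic algorithm correct within a factor $F\ge1$, when $\lambda=27F^2$;*

*(ii) any randomized algorithm with accuracy $1/(64\sqrt N)$, when $\lambda=1$.*

Together with Lemma 15(i), this yields the negative part of Theorem 7. With Lemma 15(ii) it yields the following bound, which should be compared with Remark 5.

**Corollary 18.** *There is an absolute constant $c>0$ with the following property. For every $F\ge1$ and all sufficiently large $\kappa$, there is a graph of maximum degree three, with $\log I\le\kappa$, on which every deterministic algorithm correct within a factor $F$ under Assumptions 2 and 3 needs at least $\exp(\kappa^c)$ rounds.*

In particular, no deterministic loop correction of Gaussian belief propagation with bounded messages can guarantee constant-factor covariances on all sparse networks in time polynomial in $\kappa$ and $\log I$.

## 5. Conclusion

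We characterized the subgraph-closed families of networks on which WLS error covariances can be computed with fast convergence and bounded messages. They are exactly the families with strongly sublinear separators. For all other such families, a running time polynomial in $\kappa$ and $\log I$ requires randomization, and the Monte Carlo exponent cannot be improved.

These are worst-case statements, and they do not exclude faster methods for particular measurement matrices. The polynomial in Theorem 9 has a high degree, which we have not tried to reduce. We make no claim about the practical speed of Algorithm 1 in its present form.

## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 10

Choose $\beta$ so that $\|\tilde A-R^{-1/2}A\|\le\varepsilon/(10\sqrt\kappa)$. Then $\tilde\Psi=\tilde A^*\tilde A$ satisfies
$$(1-\varepsilon/10)^2\Psi\le\tilde\Psi\le(1+\varepsilon/10)^2\Psi,$$
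and its spectrum lies in $[1/(2\kappa),2]$. Chebyshev approximation gives a real polynomial $f$, of degree at most $\rho=O(\sqrt\kappa\log(1/\varepsilon))$, with $|tf(t)-1|\le\varepsilon/3$ on this interval. Therefore
$$(1-\varepsilon)\Psi^{-1}\le f(\tilde\Psi)\le(1+\varepsilon)\Psi^{-1}.$$
The same inequalities hold for the diagonal blocks, so $\hat\Sigma_i=[f(\tilde\Psi)]_{i,i}$ has accuracy $\varepsilon$. Finally, $[\tilde\Psi^m]_{i,i}$ is the lower right corner of $[K^{2m}]_{i,i}$. ∎

### A.2. Proof of Lemma 11

Set $f_0(v)=g_0(v)=\mathbf I$, and $f_0(i)=g_0(i)=0$ for $i\ne v$. For $m=1,\dots,2\rho$, the nodes compute
$$g_m(i)=\sum_{j\in\mathcal Q}K_{i,j}g_{m-1}(j),\qquad f_m(i)=\sum_{j\in\mathcal Q}K_{i,j}f_{m-1}(j)\quad(i\neq v),$$
with $f_m(v)=0$. Thus $g_m(i)$ sums all walks of length $m$ from $i$ to $v$, and $f_m(i)$ sums those that visit $v$ only at their end.

Split each closed walk through $v$ at its first visit to $v$. Since $K$ is Hermitian, the $m$th entry of the required difference is
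$$\sum_{k=0}^m f_k(i)\,g_{m-k}(i)^* .$$
The matrices $f_m(i)$ and $g_m(i)$ have $m\beta$ binary places and norm at most $\|K\|^m\le2^m$. Each of the $2\rho$ exchanges therefore takes $O(d^2\rho\beta)$ rounds. ∎

### A.3. Proof of Lemma 12

Initially each node of $\mathcal W$ is a cluster, labeled by its $b$-bit index, with a one-node tree. There are $b$ phases. In phase $k$, a cluster and its members are red if the $k$th bit of its label is one, and blue otherwise.

A phase consists of $J$ steps. In each step, grow a breadth-first forest of depth $2\rho$ in $G[\mathcal Q]$ from all red members. Each blue member reached proposes to the cluster of its root. A red cluster $\mathcal C$ with more than $(\theta/b)|\mathcal C|$ proposals accepts them all and attaches the proposers to its tree along the forest. Nodes already in that tree keep their parents. Otherwise the cluster rejects, and its proposers are discarded.

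After a step in which $\mathcal C$ rejects, no blue member remains within distance $2\rho$ of $\mathcal C$, since each such member has proposed to some cluster. Hence $\mathcal C$ receives no further proposals in this phase. Also, $(1+\theta/b)^{J-1}\ge I$, so every red cluster rejects within $J$ steps. The phase therefore discards at most $(\theta/b)|\mathcal W|$ nodes, and leaves red and blue members more than $2\rho$ apart.

By induction, after phase $k$ any two members within distance $2\rho$ have labels that agree in the first $k$ bits. Indeed, a member only adopts the label of a member within distance $2\rho$, so its first $k-1$ bits do not change in phase $k$. The case $k=b$ gives the required separation.

Each step increases depths by at most $2\rho$ and adds each node to at most one tree. This gives both bounds on the trees. Counting and broadcasting on all trees at once take $D^{O(1)}$ rounds, since each link serves at most $D$ trees. ∎

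### A.4. Proof of Lemma 13

Suppose that repetitions $t=1,\dots,s$ all produce a cluster $\mathcal W_t$ with more than $3n/4$ nodes. Let $T_t$ be its tree and $\mathcal H_t$ its set of hubs. The sets $\mathcal H_t$ are disjoint, because hubs are removed before the next tree is built. Each $\mathcal H_t$ is closed under taking ancestors in $T_t$. Moreover $n>q$, since otherwise the first repetition would remove all of $\mathcal W_1$ and leave fewer than $n/4$ targets.

Let $\mathcal W^\circ$ consist of the targets that belong to more than $2s/3$ of the sets $\mathcal W_t$. There are fewer than $sn/4$ pairs $(a,t)$ with $a\in\mathcal W\setminus\mathcal W_t$. Each target outside $\mathcal W^\circ$ accounts for at least $s/3$ of them. Hence $|\mathcal W^\circ|>n/4$.

For $a\in\mathcal W^\circ$ and each $t$ with $a\in\mathcal W_t$, let $\pi_t(a)$ be the path from $a$ to the root of $T_t$. Taking unions over these $t$, put
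$$\pi(a)=\bigcup_t\pi_t(a),\qquad \mathcal B(a)=\{a\}\cup\bigcup_t\big(\pi_t(a)\setminus\mathcal H_t\big).$$
Then $\mathcal B(a)\subseteq\pi(a)$ and $|\pi(a)|\le s(D+1)$. Every node of $\mathcal B(a)$ is joined to $a$ within $\mathcal B(a)$ by a path of length at most $D$.

By the definition of a hub, a fixed node lies in $\mathcal B(a)$ for at most $1+sn/q\le2sn/q$ values of $a$. So, for $a,a'$ independent and uniform in $\mathcal W^\circ$,
$$\Pr\big(\mathcal B(a)\cap\pi(a')\ne\emptyset\big)\le s(D+1)\,\frac{8s}{q}=\frac1{h^2}.$$
A union bound over $h(h-1)$ ordered pairs gives $a_1,\dots,a_h\in\mathcal W^\circ$ such that
$$\mathcal B(a_u)\cap\pi(a_v)=\emptyset\qquad\text{for all }u\ne v. \tag{A.1}$$
In particular, the sets $\mathcal B(a_u)$ are disjoint.

Any two of these targets lie together in more than $s/3\ge\binom h2$ of the clusters. We can thus assign distinct indices $t$ to the pairs $u<v$, with $a_u,a_v\in\mathcal W_t$. The path from $a_u$ to $a_v$ in $T_t$ lies in $\mathcal B(a_u)\cup\mathcal H_t\cup\mathcal B(a_v)$. By (A.1), it meets no other set $\mathcal B(a_{u'})$. Take a shortest subpath from $\mathcal B(a_u)$ to $\mathcal B(a_v)$. Its interior lies in $\mathcal H_t$ and avoids all $h$ sets.

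The interiors chosen for different pairs are disjoint, because the sets $\mathcal H_t$ are. Add each interior to the corresponding $\mathcal B(a_u)$. We obtain $h$ disjoint, pairwise adjacent sets of radius at most $3D$. This contradicts $h>\omega_{3D}(G)$. ∎

### A.5. Proof of Theorem 9

Take $r=3D=O(\rho\log^4I)$. For each active target $i$, the sum of its accumulator and $\xi_i(\mathcal Q)$ equals $\xi_i(\mathcal V)$. Step 4 preserves this relation by construction, and forming a new piece preserves it by (2). When $i$ is removed, $\xi_i(\mathcal Q)=0$, so its output is exact. Lemma 10 then gives $\hat\Sigma_i$.

A piece at level $l$ has at most $(3/4)^{l-1}I$ targets, so no piece remains after level $\Lambda$. The initialization and each level postpone at most a fraction $\theta$ of the targets. A pass therefore finishes at least half of the unfinished nodes, and $b+1$ passes finish all of them.

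To coordinate a piece, extend the tree of its defining cluster to a tree of depth at most $D+\rho$ containing all nodes of the piece. These trees lie in the parent pieces, which are disjoint, or come from the initial clustering. Hence each node serves at most $D+1$ of them per level. Removed nodes continue to relay messages on them. Counting targets, testing the condition of Step 2 and selecting the remaining hub of smallest index each take $D^{O(1)}$ rounds.

A tree has at most $q$ hubs at each depth. By Lemma 13, a piece performs at most $s$ clusterings and
$$sq(D+1)=64h^8(D+1)^2$$
removals. All these bounds are known to the nodes, so they can follow a common fixed schedule. The running time follows from Lemmas 11 and 12. ∎

## Appendix B. Proofs of Section 4

### B.1. Proof of Lemma 15

We first record a selection lemma, proved by the barrier method of Batson, Spielman, and Srivastava (2012).

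**Lemma 19.** *Let $Y$ be a contraction with at most $m$ columns and $a>m$ rows. Some $m$ of its rows form a matrix whose squared norm is at most $4m/(a-m)$.*

**Proof.** Let $y_i^*$ be the rows, so that $\sum_i y_iy_i^*\le\mathbf I$. Put $\delta=2/(a-m)$ and $\phi_u(Q)=\operatorname{tr}(u\mathbf I-Q)^{-1}$. Starting from $Q=0$ and $u=m\delta$, we maintain $Q<u\mathbf I$ and $\phi_u(Q)\le1/\delta$.

Let $Z=((u+\delta)\mathbf I-Q)^{-1}$. Since $\phi_u(Q)-\phi_{u+\delta}(Q)\ge\delta\operatorname{tr}Z^2$, the numbers
$$\frac{y_i^*Z^2y_i}{\phi_u(Q)-\phi_{u+\delta}(Q)}+y_i^*Zy_i$$
have sum at most $2/\delta=a-m$. While fewer than $m$ rows have been chosen, one of these numbers is less than one for an unchosen row. For that row, the Sherman–Morrison formula shows that $Q+y_iy_i^*$ and $u+\delta$ satisfy both invariants. After $m$ steps, $u=2m\delta$. ∎

**Step 1: composition rules.** The following rules are consequences of Definition 14.

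- Taking adjoints, and permuting or deleting rows or columns, does not increase the parameters. Multiplication by a scalar $\gamma$ multiplies $g$ by $\max\{1,|\gamma|\}$.
- For a direct sum, pad the factorizations with identities. The parameters are $(\max L_i,\max g_i,\sum w_i)$.
- For a product $X_k\cdots X_1$ in which all products of consecutive factors have norm at most $\gamma\ge1$, the parameters are $(\sum L_i,\gamma\max g_i,\max w_i)$.

Call a contraction a *splitter* if it has at most one nonzero entry per row, and call its adjoint a *merger*. A splitter with at most $k$ nonzero entries per column factors along binary trees into $O(\log 2k)$ sparse contractions, so $g=1$. The weights are the ratios of the norms of the parts of a column. By the fast Fourier transform, the unitary Fourier matrix of order $2^k$ factors with $L=k$ and $g=1$. In both cases $w$ is the size of the matrix.

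Any $N\times N$ contraction is $\sqrt N$ times the product of a merger and a splitter with $N^2$ rows. Hence matrices of bounded order have bounded parameters. Also, an $m\times m$ contraction is a submatrix of a unitary matrix of order $2m$. It therefore suffices to treat unitary matrices. We construct, by induction, parameters $(L_N,g_N,w_N)$ valid for all unitary matrices of order $N$.

**Step 2: matrices whose rows meet few column blocks.** Let $Y$ have at most $\nu m$ rows, with $\nu\ge2$. Suppose that its columns form at most $\nu$ blocks, each with at most $m$ columns and norm at most $\gamma$. Suppose also that each row is nonzero in at most $p\le\nu$ blocks. We claim that $Y$ has a factorization with
$$L=L_{2m}+O(\log\nu),\qquad g=O\big(\max\{1,\gamma\sqrt p\}\sqrt{\log\nu}\big)\,g_{2m},\qquad w=O(\nu^2)\,w_{2m}. \tag{B.1}$$

First let $Y$ be a single block of norm at most one. Use Lemma 19 to extract groups of $m$ rows while at least $2m$ rows remain. Put the remaining rows into at most two groups of at most $m$ rows. The resulting matrices $Y_k$ satisfy
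$$\alpha^2:=\sum_k\|Y_k\|^2\le6+4\ln\nu .$$
Up to a row permutation, $Y$ is $\alpha$ times the product of $\bigoplus_kY_k/\|Y_k\|$ and the splitter with blocks $(\|Y_k\|/\alpha)\mathbf I$, where $0/0$ is read as zero. Each summand is a submatrix of a unitary matrix of order $2m$.

In general, divide each column block by $\gamma$, delete its zero rows and form the direct sum. Then $Y$ is $\gamma\sqrt p$ times the product of a merger, with nonzero entries $p^{-1/2}$, and this direct sum. The rules of Step 1 give (B.1).

**Step 3: feedback.** Let $U$ be unitary of order $N\ge114$, and put $k=N-\lfloor N/17\rfloor\le0.95N$. Apply Lemma 19 to the last $N-k$ columns. After a row permutation,
$$U=\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix},\qquad\|U_{22}\|\le\tfrac12,$$
where $U_{11}$ has order $k$.

Fix an integer $n\ge8$ and let $m=\lceil N/n\rceil$. Split each of the two sets of coordinates into at most $n$ blocks of size at most $m$. For unimodular $z_1,\dots,z_n$, let $Z$ be the diagonal matrix of order $N-k$ that equals $z_j$ on block $j$. Define
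$$\Omega(Z)=U_{11}+U_{12}(Z^{-1}-U_{22})^{-1}U_{21},$$
$$E(Z)=\big[\,\mathbf I,\ \ U_{21}^*(Z-U_{22}^*)^{-1}\big],\qquad E'(Z)=\big[\,\mathbf I,\ \ U_{12}(Z^{-1}-U_{22})^{-1}\big].$$
We have $\Omega(Z)u=u'$ if and only if $U(u,Ze)=(u',e)$ for some $e$. Comparing norms shows that $\Omega(Z)$ is unitary.

Let $U(x_1,x_2)=(x_1',x_2')$, and put $\varphi=(Z-U_{22}^*)^{-1}x_2$ and $\psi=(Z^{-1}-U_{22})^{-1}x_2'$. Add to the first identity the identities $U(U_{21}^*\varphi,U_{22}^*\varphi)=(0,\varphi)$ and $U(0,\psi)=(U_{12}\psi,U_{22}\psi)$. This gives
$$U\big(x_1+U_{21}^*\varphi,\ Z\varphi+\psi\big)=\big(x_1'+U_{12}\psi,\ \varphi+Z^{-1}\psi\big).$$
Hence
$$\Omega(Z)E(Z)=E'(Z)\,U. \tag{B.2}$$

Now let the $z_j$ be independent and uniform on the unit circle. The expansion $\varphi=\sum_{l\ge0}(Z^{-1}U_{22}^*)^lZ^{-1}x_2$ shows that $\varphi$ has mean zero. Since $Z\varphi=x_2+U_{22}^*\varphi$,
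$$\|U_{21}^*\varphi\|^2=\|\varphi\|^2-\|U_{22}^*\varphi\|^2=\|x_2\|^2+2\operatorname{Re}\big(x_2^*U_{22}^*\varphi\big).$$
It follows that $\mathbb E\,E(Z)^*E(Z)=\mathbf I$. The same argument with $\psi$ gives $\mathbb E\,E'(Z)^*E'(Z)=\mathbf I$.

**Step 4: finitely many phases.** Let $p=\lceil\log(12n)\rceil$ and $\eta=2^{1-p}\le1/(6n)$. Let $\mu$ be the least power of two with $\mu\ge p(n+1)^{2p}$. Set
$$z_j=\exp(2\pi\mathrm i\,a_jt/\mu),\qquad t\in\mathbb Z_\mu .$$
We can choose the integers $a_j$ so that distinct monomials of degree at most $p$ give distinct characters of $\mathbb Z_\mu$. Indeed, for uniformly random $a_j$, each of the fewer than $(n+1)^{2p}$ pairs collides with probability at most $p/\mu$.

Stack the $\mu$ matrices $\mu^{-1/2}E(Z)$ and apply the unitary Fourier transform $\Phi$ in the index $t$. Call the result $\hat E$, and define $\hat E'$ in the same way.

Truncating the series for $E$ at degree $p$ gives $\hat E=\hat E_p+\Delta$, with $\|\Delta\|\le\sum_{l\ge p}2^{-l}=\eta$. The nonzero block rows of $\hat E_p$ are the coefficients of the individual monomials. By Step 3 and Parseval's identity, the singular values of $\hat E_p$ lie in $[1-\eta,1]$.

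Each row of $\hat E_p$ meets at most $p$ column blocks. For the constant monomial, a row has a single nonzero entry. For any other monomial, it can meet block $j$ of the last $N-k$ columns only if the monomial contains $z_j^{-1}$, because every term of the series ends with $Z^{-1}$.

The same statements hold for $\hat E'$, whose singular values therefore lie in $[1-2\eta,1+\eta]$. Let $\hat E'^{+}$ be its pseudoinverse. Inverting these singular values changes them by at most $5\eta$. Thus $(\hat E'^{+})^*=\hat E'_p+\Delta'$, with $\|\Delta'\|\le6\eta\le1/n$. From (B.2) we obtain the exact identity
$$U=\hat E'^{+}\,\Phi\,\Big(\bigoplus_{t\in\mathbb Z_\mu}\Omega(Z)\Big)\,\Phi^*\,\hat E. \tag{B.3}$$
The two outer factors have norm at most $1+1/n$, and the other three are unitary.

**Step 5: the recursion.** We use (B.1) with $\nu=\mu n$, so that $\log\nu=O(\log^2n)$. Apply it to $\hat E_p$ and $\hat E'_p$ with $\gamma=1$. Apply it to $\Delta$ and $\Delta'$ with $\gamma=1/n$ and with $2n$ in place of $p$. A sum of two contractions is twice the product of a merger, their direct sum and a splitter. Hence (B.3) gives
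$$\begin{aligned}
L_N&\le L_k+2L_{2m}+C\log^2n,\\
g_N&\le(1+1/n)^2\max\{g_k,\ C\log^2n\cdot g_{2m}\},\\
w_N&\le2^{C\log^2n}\max\{w_k,w_{2m}\},
\end{aligned}$$
with $C$ absolute.

For (i), fix $n$ so large that
$$0.95^c+2(4/n)^c<1,\qquad(1+1/n)^2\max\{0.95^c,\ C\log^2n\,(4/n)^c\}\le1 .$$
Use the recursion for $N\ge\max\{n,114\}$, where $2m\le4N/n$. Induction gives $L_N,g_N=O(N^c)$. The recursion has depth $O(\log N)$, so $w_N=N^{O(1)}$.

For (ii), keep $n$ equal to the order of the original unitary matrix throughout the recursion. Then $m=1$, and we may take $(L_2,g_2,w_2)=(1,1,2)$. The $O(\log n)$ steps give the stated bounds. ∎

### B.2. Proof of Lemma 16

**The graph.** Pad all factors with zeros to size $w\times w$. At the cost of doubling $w$, assume that it is a power of two. A *stage* consists of $w$ binary trees directed away from their roots, which are its inputs, and $w$ binary trees directed towards their roots, which are its outputs. Each tree has $w$ leaves. A crossing link goes from leaf $i$ of input tree $j$ to leaf $j$ of output tree $i$. A *circuit* consists of $L$ stages, with each output linked to the corresponding input of the next stage.

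The graph $H$ consists of two circuits and nodes $a_j,c_j$, for $j=1,\dots,N$. Node $a_j$ feeds input $j$ of both circuits, and output $j$ of both circuits feeds $c_j$. All degrees are at most three.

**The weights.** The first circuit carries a factorization of $X$ and the second a factorization of $-Y$. In stage $l$, the crossing link $(i,j)$ has weight $[M_l]_{i,j}$. A tree link has weight one if it lies on a path from its root to a crossing link of nonzero weight, and zero otherwise. All remaining links have weight one.

The graph is layered, with $O(L\log w)$ layers. The transfer matrix between two layers of one stage has at most two nonzero entries per row and column, each of modulus at most $g^2$. Its norm is therefore at most $2g^2$. By Definition 14, the transfer matrix between any two layers of $H$ has norm $O(g^6)$. If $M_H$ is the weighted adjacency matrix, then
$$\|(\mathbf I-M_H)^{-1}\|\le\sum_{k\ge0}\|M_H^k\|=O(g^6L\log w).$$

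In $G$, give the first link of each subdividing path the original weight, and the other links weight one. Let $M$ be the resulting weighted adjacency matrix, and set $A=\mathbf I-M$. Thus each node measures its own parameter minus a weighted sum of the parameters of its predecessors. We have $\|A\|\le3g^2$.

Suppose that $Ax=e$. The restriction $x^\circ$ of $x$ to the nodes of $H$ solves $(\mathbf I-M_H)x^\circ=e^\circ$. Here $e^\circ$ adds to each entry of $e$ the entries inside the incoming paths, so $\|e^\circ\|\le\sqrt{2\ell}\,\|e\|$. The remaining part of $x$ has norm at most $g^2\sqrt{2\ell}\,\|x^\circ\|+\ell\|e\|$. Hence
$$\|A^{-1}\|\le\tau:=Cg^8\ell L\log w .$$

**The noises.** Let $\mathcal V_X$ consist of the first circuit and the interior nodes of all paths incident to it. Define $\mathcal V_Y$ likewise. Exactly $2N$ links leave $\mathcal V_Y$. Let $o_j\in\mathcal V_X$ be the predecessor of $c_j$ in $\mathcal V_X$, and give it the noise variance
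$$\tau^2-\sum_{v\in\mathcal V_X\setminus\{o_j\}}\big|[A^{-1}]_{c_j,v}\big|^2 .$$
This number depends only on $X$. It lies in $[1,\tau^2]$, since $[A^{-1}]_{c_j,o_j}=1$. Treat $\mathcal V_Y$ in the same way. Give each $a_j$ the variance $\lambda\tau^2$, each $c_j$ the variance $\tau^2$, and all other nodes the variance one.

Since $A$ is square, $\Psi^{-1}=A^{-1}RA^{-*}$. Node $o_j$ influences no $c_{j'}$ with $j'\ne j$. Hence each of $\mathcal V_X$, $\mathcal V_Y$ and $c_j$ contributes exactly $\tau^2$ to $\Sigma_{c_j}$. The nodes $a_1,\dots,a_N$ contribute $\lambda\tau^2\|\operatorname{row}_j(X-Y)\|^2$.

Finally, $\|\Psi\|\le9g^4$ and $\|\Psi^{-1}\|\le\lambda\tau^4$. Multiplying $R$ by $9g^4$ gives Assumption 2 with (3), and (4) with $\sigma^2=9g^4\tau^2$. ∎

### B.3. Proof of Theorem 17

Let $\mathcal S$ be the set of $N\times N$ matrices with entries $\pm1$ and norm at most $3\sqrt N$. The norm of a uniformly random sign matrix, divided by $\sqrt N$, tends to 2 in probability (Yin, Bai, & Krishnaiah, 1988). So $|\mathcal S|\ge2^{N^2-1}$ for large $N$.

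For $S,S'\in\mathcal S$, with rows $s_j,s_j'$, take $X=S/(3\sqrt N)$ and $Y=S'/(3\sqrt N)$. Then
$$\Sigma_{c_j}=\sigma^2\Big(3+\frac{\lambda\|s_j-s_j'\|^2}{9N}\Big). \tag{B.4}$$
In $t$ rounds, the transcript $\Pi$ of the messages crossing the cut has $4Nt$ bits. For a deterministic algorithm, the pairs $(S,S')$ producing a given transcript form a product set. The outputs at the nodes $c_j$ depend only on $S$ and $\Pi$.

**(i)** Suppose that $(S,S)$ and $(S',S')$ have the same transcript. Then $(S,S')$ has it too, and gives the same outputs as $(S,S)$. For $(S,S)$, every $\Sigma_{c_j}$ equals $3\sigma^2$. If $s_j$ and $s_j'$ differed in more than $N/4$ entries, (B.4) would give $\Sigma_{c_j}>3F^2\sigma^2$ for $(S,S')$. No output is within a factor $F$ of both values.

So $S$ and $S'$ differ in at most $N^2/4$ entries. For a given $S$, at most $2^{0.82N^2}$ matrices have this property. Counting transcripts gives $4Nt\ge0.18N^2-1$.

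**(ii)** By (B.4), $\Sigma_{c_j}<3.5\sigma^2$, and $\Sigma_{c_j}$ is an affine function of $\langle s_j,s'_j\rangle$ with slope $-2\sigma^2/(9N)$. Accuracy $1/(64\sqrt N)$ thus gives estimates of these inner products with mean square error at most $N/16$. This is a mean-square, many-instance form of the gap Hamming problem (Chakrabarti & Regev, 2012), which we bound directly.

Draw $S$ and $S'$ independently and uniformly from $\mathcal S$. Fix the random bits of the algorithm so that the error, averaged over $S$, $S'$ and $j$, is still at most $N/16$. Conditioned on a value of $\Pi$, the two matrices remain independent. Let $\Gamma_j,\Gamma_j'$ be the conditional covariances of $s_j,s'_j$, and let $N-\delta_j,N-\delta_j'$ be their conditional entropies in bits. The $j$th estimate depends only on $S$ and $\Pi$. Its conditional mean square error is therefore at least
$$\mathbb E\big[\langle s_j,\Gamma_j's_j\rangle\mid\Pi\big]\ge\operatorname{tr}(\Gamma_j\Gamma_j').$$

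Add to $s_j$ an independent vector uniform on $[-1,1]^N$. The sum has differential entropy $2N-\delta_j$ and covariance $\Gamma_j+\mathbf I/3$. The Gaussian maximum entropy bound gives
$$\det(\Gamma_j+\mathbf I/3)^{1/N}\ge\frac8{\pi e}\,4^{-\delta_j/N},$$
and likewise for $\Gamma'_j$. Apply the arithmetic–geometric mean inequality to the eigenvalues of $(\Gamma_j+\mathbf I/3)(\Gamma'_j+\mathbf I/3)$, which are positive. Since $\operatorname{tr}\Gamma_j,\operatorname{tr}\Gamma'_j\le N$ and $(8/(\pi e))^2>0.877$,
$$\frac1N\operatorname{tr}(\Gamma_j\Gamma_j')+\frac79\ge0.877\cdot4^{-(\delta_j+\delta_j')/N}.$$

Subadditivity of entropy gives $\mathbb E\sum_j(\delta_j+\delta_j')\le4Nt+2$. If $4Nt+2\le N^2/50$, Jensen's inequality shows that the average error is at least
$$\big(0.877\cdot4^{-1/50}-7/9\big)N>N/14,$$
a contradiction.

In both cases, $t\ge N/250$ for large $N$. ∎

### B.4. Proof of Corollary 18

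Apply Theorem 17(i) with $\ell=1$ and the parameters of Lemma 15(ii). Then $\log I=O(\log^3N)$, and (3) is at most $CF^2(\log N)^{C_0}$, for an absolute $C_0\ge4$. Given $\kappa$, take the largest $N$ for which this bound is at most $\kappa$. The result follows for any $c<1/C_0$. ∎

## Appendix C. Proof of Theorem 7

If (a) holds, then (1) allows the nodes to take $h$ polynomial in the radius $r$ of Theorem 9. This gives (b), without knowledge of $G$. Statement (b) implies (c), with $F=2$, and also (d).

Suppose that (a) fails. We show that (c) and (d) fail, even for nodes that know $G$ and share random bits. Fix $c>0$. Let $H_N$ be the graph given by Lemmas 15(i) and 16. For large $N$, it has at most $N^{C_1}$ nodes, where $C_1$ depends only on $c$.

Since (1) fails, for every $k$ there are $r\ge1$ and $G_0\in\mathcal G$ with $\omega_r(G_0)>(r+1)^k$. Put $N=\lfloor(r+1)^{k/C_1}\rfloor$. By taking $k$ large, we obtain arbitrarily large $N$ with
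$$\omega_r(G_0)\ge N^{C_1},\qquad4r+1\le N^c .$$

Assign to the nodes of $H_N$ distinct sets as in Definition 8. For each link of $H_N$, choose a link of $G_0$ between the two corresponding sets. Each set has a spanning tree of depth at most $r$ and contains at most three endpoints of chosen links. In that tree, these endpoints are joined to a common node by paths that meet only there and have length at most $2r$. Hence $G_0$ contains a $(4r+1)$-subdivision $G$ of $H_N$. Since $\mathcal G$ is subgraph-closed, $G\in\mathcal G$.

On $G$ we have $\log I=O(\log N)$. For fixed $\lambda$ and large $N$, (3) gives $\kappa\le N^{109c}$. Consider an algorithm as in (c), or one as in (d) with $\varepsilon=1/(64\sqrt N)$. It would use at most
$$N^{109cC+a/2+o(1)}$$
rounds, where $a=0$ in case (c). The constants $C$ and $a<2$ do not depend on $c$. For small enough $c$, this number is $o(N)$, which contradicts Theorem 17. ∎
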